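\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb,url}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\qed}{\hfill$\square$\par\medskip}

\begin{document}

\begin{center}
\LARGE \textbf{DOUBLE INFINITE MATRICES INDUCED BY A SINGLE SEQUENCE: THE THRESHOLD $d\log d$ FOR SMALL DISCREPANCY}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{3ex}

\begin{abstract}
ABSTRACT. By a theorem of Heinrich, Novak, Wasilkowski and Wo\'zniakowski, $\mathcal{O}(d)$ points in $[0,1)^d$ are enough to reach any fixed star-discrepancy $\varepsilon$. Aistleitner obtained such points from one double infinite matrix, and L\"obbe generated each column of such a matrix from one starting value. We study matrices in which all columns are shifts of one sequence, so that the points are its overlapping tuples $(u_n,\ldots,u_{n+d-1})$. For every fixed $\varepsilon\leq 10^{-4}$ we prove that the least possible number of points has exact order $d\log d$, both for the star-discrepancy and for the discrepancy. Our upper bound is polynomial in $1/\varepsilon$. It follows that there is a sequence whose first $N$ overlapping tuples of length $s(N)$ have discrepancy tending to zero if and only if $s(N)=o(N/\log N)$.
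\end{abstract}

\vspace{3ex}

\section{Introduction}

\subsection*{Discrepancy and double infinite matrices}

A \textit{box} is a product of $d$ intervals $[a_i,b_i)\subset[0,1)$. It is \textit{anchored} if all $a_i$ vanish. The discrepancy of points $x_0,\ldots,x_{N-1}\in[0,1)^d$ is
\begin{equation*}
 D_N(x_0,\ldots,x_{N-1})=\sup_B\left|\frac1N\sum_{n=0}^{N-1}\1_B(x_n)-\lambda(B)\right|,
\end{equation*}
where $B$ runs through all boxes and $\lambda$ is the Lebesgue measure. Restricting $B$ to anchored boxes gives the star-discrepancy $D_N^*\leq D_N$. These quantities control the error of Quasi-Monte Carlo integration, see \cite{N92}. A double infinite matrix $(x_{n,i})_{n,i\geq0}$ with entries in $[0,1)$ provides a point set for every $N$ and $d$, namely the rows of its upper left $N\times d$ corner.

\subsection*{Inverse of the star-discrepancy}

Heinrich, Novak, Wasilkowski and Wo\'zniakowski \cite{HNWW01} showed that for all $N$ and $d$ there are points with
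\begin{equation}\label{hnww}
 D_N^*\leq C\sqrt{d/N}.
\end{equation}
Hence $\mathcal O(d\varepsilon^{-2})$ points suffice for star-discrepancy $\varepsilon$. The linear dependence on $d$ is optimal \cite{HNWW01,H04}. Dick \cite{D26} recently proved that the exponent $2$ cannot be lowered in any bound which is polynomial in $d$.

Double infinite random matrices were studied in \cite{D07,AW13,FGW23}, and Aistleitner \cite{A13} found a matrix which satisfies (\ref{hnww}) for all $N$ and $d$. It is natural to ask how much structure such a matrix can have. L\"obbe \cite{L14} replaced its independent entries by lacunary sequences, so that every column is generated from one real number. For finite point sets Suzuki \cite{S26} showed that bounded independence is enough. In these constructions every column has its own source of randomness.

\subsection*{Completely uniformly distributed sequences}

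In this paper the whole matrix comes from one sequence $u=(u_j)_{j\geq0}$ in $[0,1)$. We consider the Hankel matrix $x_{n,i}=u_{n+i}$ and write $D_N^d(u)$ and $D_N^{*d}(u)$ for the discrepancy and the star-discrepancy of the points
\begin{equation*}
 x_n=(u_n,u_{n+1},\ldots,u_{n+d-1}),\qquad 0\leq n<N.
\end{equation*}
Both are nondecreasing in $d$. They are the statistics of the serial test for pseudorandom numbers \cite{N92}, and $u$ is called \textit{completely uniformly distributed} if they tend to zero for each fixed $d$. Such a point set is described by $N+d-1$ numbers instead of $Nd$, and it allows fast matrix-vector multiplication, which is the basis of Toeplitz Monte Carlo \cite{DGM21}.

Levin \cite{L99} constructed sequences for which, in every fixed dimension, $ND_N^d(u)$ is bounded by a power of $\log N$. Dimensions $d=s(N)$ which grow with $N$ were considered by Drmota and Winkler \cite{DW95} under the name $s(N)$-uniform distribution. Growing dimensions are also needed in Markov chain Quasi-Monte Carlo, where bounds close to (\ref{hnww}) are known for \textit{non-overlapping} tuples \cite{CDO11}.

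For overlapping tuples the standard method loses a factor $d$ in the number of points. If the $u_j$ are independent and uniform, then the rows in one residue class modulo $d$ are independent, and (\ref{hnww}) leads to a bound of order $d/\sqrt N$. A union bound over boxes cannot do better. There are exponentially many in $d$ to be controlled, but already the box $[0,1-1/d)^d$ contains all $N\geq d$ points with probability $\exp(-\mathcal O(N/d))$. We know of no earlier result that gives small discrepancy with $o(d^2)$ overlapping tuples, and of no lower bound for them that is superlinear in $d$.

\subsection*{Main results}

Let $n_H(d,\varepsilon)$ be the least $N$ for which some sequence satisfies $D_N^d(u)\leq\varepsilon$, and define $n_H^*(d,\varepsilon)\leq n_H(d,\varepsilon)$ in the same way with the star-discrepancy. Throughout, $C$ denotes positive absolute constants which may change from line to line.

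\begin{theorem}\label{T1}
 For all $d\geq2$ and $0<\varepsilon\leq1/2$ we have
 \begin{equation}\label{upper}
  n_H(d,\varepsilon)\leq C\,d\log d\;\frac{\log(1/\varepsilon)^6}{\varepsilon^3}.
 \end{equation}
 For all $0<\varepsilon\leq10^{-4}$ and $d\geq\varepsilon^{-2}$ we have
 \begin{equation}\label{lower}
  n_H^*(d,\varepsilon)\geq10^{-8}\,\frac{d\log d}{\varepsilon^2\log(1/\varepsilon)}.
 \end{equation}
\end{theorem}

Thus for fixed $\varepsilon\leq 10^{-4}$ both inverses have exact order $d\log d$. In particular no sequence, whether random, lacunary or produced by any other generator, has overlapping tuples which satisfy (\ref{hnww}) for all $N$ and $d$. On the other hand, for a given accuracy one matrix attains the order $d\log d$ in all dimensions at once.

\begin{theorem}\label{T2}
 For every $0<\varepsilon\leq1/2$ there is a sequence $u$ such that $D_N^d(u)\leq\varepsilon$ for all $d\geq2$ and all
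 \begin{equation*}
  N\geq C\,d\log d\;\frac{\log(1/\varepsilon)^6}{\varepsilon^4}.
 \end{equation*}
\end{theorem}

We also determine how far complete uniform distribution can be extended to growing dimensions.

\begin{theorem}\label{T3}
 For any function $s:\mathbb N\to\mathbb N$ the following are equivalent.
 \begin{enumerate}
  \item[(a)] There is a sequence $u$ with $D_N^{s(N)}(u)\to0$.
  \item[(b)] There is a sequence $u$ with $D_N^{*s(N)}(u)\to0$.
  \item[(c)] $s(N)=o(N/\log N)$.
 \end{enumerate}
\end{theorem}

For the upper bound we build a hybrid sequence. Values away from $0$ and $1$ are independent. Values near $0$ or $1$ come from a pool which is repeated with period $d$ and divided into $\mathcal O_\varepsilon(\log d)$ colours. In each period every colour is switched on or off at random. On a residue class of rows a box then acts only through the set of colours it forbids and through a bounded number of its sides. This leaves polynomially many events for the union bound. The average over the residue classes is controlled for all boxes at once by Fourier analysis. The idea of sampling in two stages through a small pool is borrowed from the generator for combinatorial rectangles of Gopalan, Meka, Reingold, Trevisan and Vadhan \cite{GMRTV12}.

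For the lower bound we show that the gaps between the entries in $[1-1/d,1)$ carry a fixed part of a positive measure on $\Z/d\Z$ with small Fourier coefficients. We finish with the counting argument by which abelian Cayley expanders need logarithmic degree, see Alon and Roichman \cite{AR94}.

Some questions remain open. The exponents of $\varepsilon$ in (\ref{upper}) and (\ref{lower}) differ. Our sequences are not explicit, and they depend on $\varepsilon$ in Theorem \ref{T2} and on $s$ in Theorem \ref{T3}. We do not know whether independent uniform random variables attain the order $d\log d$.

\section{Preliminaries}

We write $e(t)=\exp(2\pi\sqrt{-1}\,t)$ and identify $\Z_d=\Z/d\Z$ with $\{0,\ldots,d-1\}$. For $f:\Z_d\to\mathbb C$ let $\widehat f(\xi)=\sum_nf(n)e(-\xi n/d)$. Parseval's identity reads $\sum_\xi|\widehat f(\xi)|^2=d\sum_n|f(n)|^2$.

\begin{lemma}[Maximal Hoeffding inequality, \cite{H63}]\label{hoeff}
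 Let $X_1,\ldots,X_M$ be independent random variables in $[0,1]$. Then for $t>0$
 \begin{equation*}
  \PP\left(\max_{M'\leq M}\left|\sum_{b=1}^{M'}(X_b-\E X_b)\right|>t\right)\leq2\exp(-2t^2/M).
 \end{equation*}
\end{lemma}

\begin{lemma}[Daniels, \cite{D45}]\label{daniels}
 Let $U_1,\ldots,U_n$ be independent and uniform in $[0,1]$, and let $a\geq1$. With probability at least $1-1/a$ we have $|\{j:U_j\leq t\}|\leq ant$ for all $t\geq0$.
\end{lemma}

A \textit{normalized sum} is a finite sum $\sum_m\theta_m\zeta_m$ with constants $\theta_m\in\mathbb C$, $\sum|\theta_m|^2=1$, and independent complex random variables $\zeta_m$ with $|\zeta_m|=1$ and $\E\zeta_m=0$.

\begin{lemma}\label{bern}
 Let $Z_j$ be finitely many independent normalized sums, let $\omega_j\in[0,1]$ and $\Omega=\sum_j\omega_j$. Then for $t>0$
 \begin{equation*}
  \PP\left(\Big|\sum_j\omega_j(|Z_j|^2-1)\Big|>C(\sqrt{t\Omega}+t)\right)\leq2\exp(-t).
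 \end{equation*}
\end{lemma}

\textit{Proof.} Hoeffding's inequality for the real and imaginary parts gives $\PP(|Z_j|^2>x)\leq4\exp(-x/4)$. So the variables $|Z_j|^2-1$ are centered and their sub-exponential norms are bounded by an absolute constant. By Bernstein's inequality \cite[Theorem 2.8.2]{V18} the weighted sum exceeds $x$ in modulus with probability at most $2\exp(-C^{-1}\min(x^2/\Omega,x))$. \qed

\section{Randomly switched periodic sequences}

In this section $d\geq2$ is a power of two and $r\geq4$ is an integer. Put
\begin{equation*}
 \eta=2^{-r},\qquad L=r+\log_2d.
\end{equation*}
Let $\kappa$ be the power of two with $r^2L/\eta\leq\kappa<2r^2L/\eta$, and put
\begin{equation*}
 K=\kappa/\eta^2,\qquad m_0=\eta\kappa d=2^\Lambda.
\end{equation*}
Note that $r\eta\leq1/4$ and $\Lambda\leq\log_2(\kappa d)\leq CL$.

We give each index $1\leq m\leq m_0$ a \textit{colour} $c(m)\in\{1,\ldots,2K\}$. For $m\leq K$ let $c(m)=m$. For $m>K$ let $c(m)$ be the integer in $(K,2K]$ which is congruent to $m$ modulo $K$.

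An integer is \textit{short} if it equals $a2^b$ with integers $0\leq a<2^{r+1}$ and $b\geq0$. A \textit{profile} is a family $\mu=(\mu_i)_{i\in\Z_d}$ of short integers in $[0,m_0]$ whose mean $\bar\mu=d^{-1}\sum_i\mu_i$ is at most $r\kappa$. Given a profile, positions $z_1,\ldots,z_{m_0}\in\Z_d$ and $n\in\Z_d$, set
\begin{equation*}
 F(n)=\{m:1\leq m\leq\mu_{z_m-n}\},\qquad Y(n)=|F(n)|.
\end{equation*}
Let $Q(n)$ be the number of ordered pairs of distinct elements of $F(n)$ with the same colour. For any positions the mean of $Y$ over $\Z_d$ is exactly $\bar\mu$.

\begin{lemma}\label{pool}
 Let $z_1,\ldots,z_{m_0}$ be independent and uniform in $\Z_d$. With probability at least $9/10$ every profile satisfies
 \begin{equation}\label{poolbounds}
  \frac1d\sum_n(Y(n)-\bar\mu)^2\leq Cr\eta\kappa^2\qquad\textnormal{and}\qquad\frac1d\sum_nQ(n)\leq Cr\eta\kappa.
 \end{equation}
\end{lemma}

\textit{Proof.} Intervals in this proof are intervals of integers. For an interval $J$ let $\nu_J(z)=|\{m\in J:z_m=z\}|$. For $\xi\neq0$ the variable $|J|^{-1/2}\widehat\nu_J(\xi)$ is a normalized sum. We shall apply Lemma \ref{bern} at most $\exp(CL)$ times, always to quantities which do not depend on the profile. We take $t$ to be a sufficiently large absolute multiple of $L$. Then all resulting estimates hold together with probability at least $9/10$.

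We begin with the first inequality, using the dyadic decomposition of Rademacher and Menshov. Let $\mathcal J_0=\{(0,2^l]:0\leq l\leq\Lambda\}$. For $1\leq h\leq r$ let $\mathcal J_h$ consist of the intervals obtained by cutting each $(2^l,2^{l+1}]$ with $h\leq l<\Lambda$ into $2^h$ equal parts. We claim that
\begin{equation}\label{energy}
 \sum_{J\in\mathcal J_h}\frac{|\widehat\nu_J(\xi)|^2}{2^h|J|}\leq CL\qquad(0\leq h\leq r,\ \xi\neq0).
\end{equation}
For $h\geq1$ the intervals are disjoint and the weights $2^{-h}$ add up to at most $\Lambda$, so Lemma \ref{bern} applies directly. For $h=0$ let $J_0=\{1\}$, let $J_l=(2^{l-1},2^l]$ for $1\leq l\leq\Lambda$, and put $v_l=|J_l|^{-1/2}|\widehat\nu_{J_l}(\xi)|$. Lemma \ref{bern} gives $\sum_lv_l^2\leq CL$. Moreover
\begin{equation*}
 2^{-l/2}|\widehat\nu_{(0,2^l]}(\xi)|\leq\sum_{l'\leq l}2^{-(l-l')/2}v_{l'},
\end{equation*}
so (\ref{energy}) follows from Young's convolution inequality.

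Now take any profile. If $2^l\leq\mu_i<2^{l+1}$, the binary expansion of the short integer $\mu_i$ splits $(0,\mu_i]$ into $(0,2^l]\in\mathcal J_0$ and at most one interval of length $2^{l-h}$ from each $\mathcal J_h$, $1\leq h\leq r$. Let $S_J$ be the set of those $i$ whose splitting contains $J$. For each $h$ we then have $\sum_{J\in\mathcal J_h}2^h|J||S_J|\leq d\bar\mu$. Furthermore
\begin{equation*}
 Y=\sum_{h=0}^rY_h,\qquad Y_h(n)=\sum_{J\in\mathcal J_h}\sum_{i\in S_J}\nu_J(n+i),\qquad \widehat Y_h=\sum_{J\in\mathcal J_h}\widehat\nu_J\,\overline{\widehat{\1}_{S_J}}.
\end{equation*}
By Parseval's identity, the Cauchy--Schwarz inequality and (\ref{energy}), the variance of $Y_h$ over $\Z_d$ is
\begin{equation*}
 \frac1{d^2}\sum_{\xi\neq0}|\widehat Y_h(\xi)|^2\leq\frac{CL}{d^2}\sum_{J\in\mathcal J_h}2^h|J|\sum_\xi|\widehat{\1}_{S_J}(\xi)|^2\leq CL\bar\mu.
\end{equation*}
Hence the variance of $Y$ is at most $C(r+1)^2L\bar\mu\leq Cr^3L\kappa\leq Cr\eta\kappa^2$.

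For the second inequality we may assume $m_0>K$, since otherwise $Q=0$. From now on $l$ runs through the integers with $K\leq2^l<m_0$, and $c$ through the $K$ colours above $K$. Each such colour occurs exactly $2^l/K$ times in $(2^l,2^{l+1}]$. Define
\begin{equation*}
 Z_{c,l}(\xi)=\sqrt{K/2^l}\sum_{\substack{2^l<m\leq2^{l+1}\\c(m)=c}}e(-\xi z_m/d),\qquad
 R_\xi(\theta)=\sum_c\left(\Big|\sum_l\theta_lZ_{c,l}(\xi)\Big|^2-\|\theta\|_2^2\right).
\end{equation*}
Thus $R_\xi$ is a Hermitian form in at most $\Lambda$ complex variables. If $\xi\neq0$ and $\theta$ is a unit vector, the $K$ sums $\sum_l\theta_lZ_{c,l}(\xi)$ are independent normalized sums. We apply Lemma \ref{bern} to all $\theta$ in a $1/4$-net of the unit sphere with at most $9^{2\Lambda}$ elements. The norm of a Hermitian form is at most twice its largest modulus on such a net. Since $L\leq K$ we obtain
\begin{equation}\label{form}
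 |R_\xi(\theta)|\leq C\sqrt{KL}\,\|\theta\|_2^2\qquad\textnormal{for all }\theta\textnormal{ and all }\xi\neq0.
\end{equation}

Given a profile, let $T_l=\{i:\mu_i>2^l\}$, so that $\sum_l2^l|T_l|\leq2d\bar\mu$. For $2^l<m\leq2^{l+1}$ let $f_m(n)=\1_{T_l}(z_m-n)$. Then $m\in F(n)$ implies $f_m(n)=1$, and $\widehat f_m(\xi)=e(-\xi z_m/d)\overline{\widehat{\1}_{T_l}(\xi)}$. With $\theta_l(\xi)=\sqrt{2^l/K}\;\overline{\widehat{\1}_{T_l}(\xi)}$, Parseval's identity gives
\begin{equation*}
 \frac1d\sum_nQ(n)\leq\frac1d\sum_n\sum_c\left(\Big(\sum_{c(m)=c}f_m(n)\Big)^2-\sum_{c(m)=c}f_m(n)^2\right)=\frac1{d^2}\sum_\xi R_\xi(\theta(\xi)).
\end{equation*}
The term $\xi=0$ is at most $d^{-2}K^{-1}(\sum_l2^l|T_l|)^2\leq4\bar\mu^2/K$. Also $\sum_\xi\|\theta(\xi)\|_2^2\leq2d^2\bar\mu/K$. Together with (\ref{form}) this yields
\begin{equation*}
 \frac1d\sum_nQ(n)\leq\frac{4\bar\mu^2}K+C\bar\mu\sqrt{L/K}\leq4r^2\eta^2\kappa+Cr\eta\kappa\leq Cr\eta\kappa.
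\end{equation*}
\qed

We now define the random sequence. Take the following mutually independent variables:
\begin{itemize}
 \item \textit{positions} $z_m^-$ and $z_m^+$, uniform in $\Z_d$, for $1\leq m\leq m_0$;
 \item \textit{switches} $\sigma_b^-(c)$ and $\sigma_b^+(c)$, for $b\geq0$ and $1\leq c\leq2K$, equal to $1$ with probability $1/\kappa$ and to $0$ otherwise;
 \item $w_j$, uniform in $[\eta,1-\eta)$, for $j\geq0$.
\end{itemize}
The pool consists of the values
\begin{equation*}
 y_m^-=\frac{m-1/2}{\kappa d}\in(0,\eta),\qquad y_m^+=1-y_m^-,\qquad1\leq m\leq m_0.
\end{equation*}
Let $j=bd+z$ with $0\leq z<d$. The \textit{candidates} at $j$ are $w_j$ and all $y_m^\pm$ with $z_m^\pm=z$ and $\sigma_b^\pm(c(m))=1$. We let $u_j$ be the first candidate in the order
\begin{equation*}
 y_1^-,\ y_1^+,\ y_2^-,\ y_2^+,\ \ldots,\ y_{m_0}^+,\ w_j.
\end{equation*}
The other candidates at $j$ are \textit{discarded}.

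A \textit{test box} is a box $B=\prod_{i=0}^{d-1}I_i$ with $\lambda(B)\geq\eta$ and sides $I_i=[\alpha_i^-,1-\alpha_i^+)$ such that all $\kappa d\alpha_i^\pm$ are short integers. Write $q_i=\alpha_i^-+\alpha_i^+$. Every box of volume at least $\eta$ satisfies
\begin{equation}\label{mass}
 q_i\leq1-\eta\qquad\textnormal{and}\qquad\sum_iq_i\leq\log(1/\eta)\leq r.
\end{equation}
Hence a test box defines two profiles $\mu_i^\pm=\min(m_0,\kappa d\alpha_i^\pm)$, and
\begin{equation}\label{forbidden}
 y_m^\pm\notin I_i\quad\Longleftrightarrow\quad m\leq\mu_i^\pm.
\end{equation}

Let $B$ be a test box, let $0\leq n<d$ and let $W\subset\{-,+\}\times\{1,\ldots,2K\}\times\{0,1\}$. Denote by $E_b(n,W,B)$ the event that
\begin{equation}\label{event}
 \sigma_{b+\tau}^\pm(c)=0\ \textnormal{ for all }(\pm,c,\tau)\in W\qquad\textnormal{and}\qquad w_{bd+n+i}\in I_i\ \textnormal{ for all }i.
\end{equation}
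Its probability is $(1-1/\kappa)^{|W|}V(B)$, where $V(B)=\prod_i\PP(w_0\in I_i)$.

\begin{lemma}\label{switch}
 There is an absolute constant $C_1\geq1$ such that for every integer $M\geq C_1K$ the following holds with probability at least $9/10$. For all $n$, $W$, $B$ as above and all $M'\leq M$,
 \begin{equation}\label{sampling}
  \left|\sum_{b=0}^{M'-1}\1_{E_b(n,W,B)}-M'(1-1/\kappa)^{|W|}V(B)\right|\leq2r\eta M.
 \end{equation}
\end{lemma}

\textit{Proof.} First consider sets with $|W|\leq r\kappa$. Their number is at most $(24K/(r\kappa))^{r\kappa}\leq\exp(Cr^2\kappa)$. The second condition in (\ref{event}) involves only the sides with $\max(\alpha_i^-,\alpha_i^+)>\eta$. By (\ref{mass}) there are at most $r/\eta$ of these, so the number of different conditions is at most
\begin{equation*}
 \left(1+d(\kappa d+1)^2\right)^{r/\eta}\leq\exp(CrL/\eta)\leq\exp(C\kappa).
\end{equation*}
Including the choice of $n$, we have to control at most $\exp(Cr^2\kappa)$ sequences of events. In each of them the events with even $b$ are independent, and so are those with odd $b$. By Lemma \ref{hoeff} the left-hand side of (\ref{sampling}) exceeds $r\eta M$ for some $M'\leq M$ with probability at most
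\begin{equation*}
 4\exp(-r^2\eta^2M/2)\leq4\exp(-C_1r^2\kappa/2).
\end{equation*}
For large $C_1$ the sum of these probabilities is at most $1/10$.

If $|W|>r\kappa$, we apply this result to a subset of $W$ with $r\kappa$ elements. Since $(1-1/\kappa)^{r\kappa}\leq\eta$, both terms in (\ref{sampling}) then lie between $0$ and $\eta M+r\eta M$. \qed

\begin{lemma}\label{discard}
 Let $M\geq1$. With probability at least $9/10$ the following holds for every side $I_i$ of every test box. At most $C\eta Mdq_i$ of the candidates discarded at indices $j<(M+1)d$ lie outside $I_i$.
\end{lemma}

\textit{Proof.} Let $\ell_m$ count how often $y_m^-$ or $y_m^+$ is discarded at these indices. In a given period $y_m^\pm$ is discarded only if it is switched on together with an earlier value which has the same position. There are fewer than $2m$ earlier values, and at most $m/K\leq m/\kappa$ of them use the same switch. So this happens with probability at most
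\begin{equation*}
 \frac{2m}{\kappa^2d}+\frac m\kappa\cdot\frac1{\kappa d}=\frac{3m}{\kappa^2d}.
\end{equation*}
Therefore $\E\sum_{m\leq m_0}\ell_m/m\leq6(M+1)\eta/\kappa$. By Markov's inequality $\sum_m\ell_m/m\leq C\eta M/\kappa$ with probability at least $39/40$. In that case
\begin{equation*}
 \sum_{m\leq\mu_i^\pm}\ell_m\leq\mu_i^\pm\sum_m\frac{\ell_m}m\leq C\eta Md\alpha_i^\pm.
\end{equation*}
By (\ref{forbidden}) this deals with the values from the pool.

Let $O$ be the set of indices $j<(M+1)d$ at which $w_j$ is discarded. It is independent of $(w_j)$, and $\E|O|\leq2(M+1)m_0/\kappa$. Thus $|O|\leq C\eta Md$ with probability at least $39/40$. Condition on $O$ and apply Lemma \ref{daniels} with $a=40$ at both ends of $[\eta,1-\eta)$. With probability at least $38/40$, for every side $I_i$ at most $80|O|q_i$ of the $w_j$ with $j\in O$ lie outside $I_i$. \qed

\section{Proof of Theorem \ref{T1}}

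\subsection*{The upper bound}

We prove a maximal version of (\ref{upper}), which is needed again in the last section.

\begin{proposition}\label{P}
 There is an absolute constant $C_0$ with the following property. Let $d\geq2$, $0<\varepsilon\leq1/2$ and
 \begin{equation*}
  N\geq N_0(d,\varepsilon):=C_0\,d\log d\;\varepsilon^{-3}\log(1/\varepsilon)^6.
 \end{equation*}
 Then there is a sequence $u$ with $N'D_{N'}^d(u)\leq\varepsilon N$ for all $1\leq N'\leq N$.
\end{proposition}

\textit{Proof.} By monotonicity in $d$ we may assume that $d$ is a power of two. Let $r\geq4$, to be chosen at the end. Suppose that $N\geq C_1Kd$ and put $M=\lceil N/d\rceil\leq2N/d$. With probability at least $6/10$ the conclusions of Lemmas \ref{switch} and \ref{discard} hold, and that of Lemma \ref{pool} holds for both $(z_m^-)$ and $(z_m^+)$. Fix such an outcome. The rest of the argument is deterministic.

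Let $B$ be a test box. Call the row $x_j$ \textit{clean} if for every $0\leq i<d$ all candidates at $j+i$ lie in $I_i$. A clean row belongs to $B$. If $x_j\in B$ is not clean, then for some $i$ a candidate outside $I_i$ is discarded at $j+i$. By Lemma \ref{discard} and (\ref{mass}),
\begin{equation}\label{unclean}
 |\{j<Md:x_j\in B\textnormal{ and }x_j\textnormal{ is not clean}\}|\leq Cr\eta Md.
\end{equation}

Next we count clean rows. Let $F^\pm$, $Y^\pm$, $Q^\pm$ belong to the profile $\mu^\pm$ and the positions $z^\pm_m$. Put $Y=Y^-+Y^+$, $Q=Q^-+Q^+$ and $\bar Y=\bar\mu^-+\bar\mu^+$. For $0\leq n<d$ let $W(n)$ be the set of all triples $(\pm,c(m),\tau)$ with $m\in F^\pm(n)$, where $\tau=0$ if $z_m^\pm\geq n$ and $\tau=1$ otherwise. The row $x_{bd+n}$ covers exactly one index congruent to $z_m^\pm$ modulo $d$. This index is $(b+\tau)d+z_m^\pm$, and it supplies the coordinate $z_m^\pm-n\in\Z_d$. Hence by (\ref{forbidden}) the row $x_{bd+n}$ is clean exactly if $E_b(n,W(n),B)$ occurs. Lemma \ref{switch} holds for all sets $W$, so for $M'\leq M$ the number of clean rows among the first $M'd$ differs by at most $2r\eta Md$ from
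\begin{equation}\label{cleancount}
 M'd\cdot V(B)\cdot\frac1d\sum_n(1-1/\kappa)^{|W(n)|}.
\end{equation}

We have $Y(n)-Q(n)\leq|W(n)|\leq Y(n)$, and $|(1-1/\kappa)^k-\exp(-k/\kappa)|\leq1/\kappa$ for all integers $k\geq0$. Expand $\exp(-Y(n)/\kappa)$ around $\bar Y$ by Taylor's formula. The linear term has mean zero, so (\ref{poolbounds}) gives
\begin{multline}\label{taylor}
 \left|\frac1d\sum_n(1-1/\kappa)^{|W(n)|}-\exp(-\bar Y/\kappa)\right|\\
 \leq\frac1\kappa+\frac1{\kappa d}\sum_nQ(n)+\frac1{2\kappa^2d}\sum_n(Y(n)-\bar Y)^2\leq Cr\eta.
\end{multline}

Let $p_i=\min(\eta,\alpha_i^-)+\min(\eta,\alpha_i^+)\leq\min(2\eta,q_i)$. Then $\bar Y/\kappa=\sum_ip_i$ and
\begin{equation*}
 V(B)\exp(-\bar Y/\kappa)=\prod_i\left(1-\frac{q_i-p_i}{1-2\eta}\right)\exp(-p_i).
\end{equation*}
The $i$-th factor lies in $[0,1]$. It differs from $(1-q_i+p_i)(1-p_i)$ by at most $4\eta q_i$, and this number differs from $1-q_i$ by at most $2\eta q_i$. By (\ref{mass}),
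\begin{equation}\label{volume}
 |V(B)\exp(-\bar Y/\kappa)-\lambda(B)|\leq6r\eta.
\end{equation}
For $N'\leq N$ take $M'=\lfloor N'/d\rfloor$, which omits fewer than $d\leq\eta N$ rows. Combining (\ref{unclean})--(\ref{volume}) we obtain
\begin{equation}\label{final}
 \left|\sum_{j<N'}\1_B(x_j)-N'\lambda(B)\right|\leq Cr\eta N
\end{equation}
for every test box $B$.

Now let $B=\prod_i[\alpha_i^-,1-\alpha_i^+)$ be any box of volume at least $\eta$. Each $x\geq0$ lies between two short integers at distance at most $1+\eta x$. Rounding all $\kappa d\alpha_i^\pm$ down gives a test box $B'\supset B$. Rounding them up gives a possibly empty box $B''\subset B$. By (\ref{mass}),
\begin{equation*}
 \lambda(B')-\lambda(B'')\leq\sum_i\left(\eta q_i+\frac2{\kappa d}\right)\leq2r\eta.
\end{equation*}
Either $B''$ is a test box, or $\lambda(B)\leq3r\eta$ and the trivial lower bound for the number of points in $B$ is sufficient. In both cases (\ref{final}) holds for $B$ with a larger constant. Finally, a box of volume less than $\eta$ is contained in a box of volume $\eta$. Thus (\ref{final}) holds for all boxes with some absolute constant $C_2$.

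Choose the least $r\geq4$ with $C_2r2^{-r}\leq\varepsilon$. Then $r\leq C\log(1/\varepsilon)$, $2^r\leq Cr/\varepsilon$ and $L\leq Cr\log d$. Hence
\begin{equation*}
 C_1Kd\leq2C_1r^2L\,8^rd\leq Cd\log d\;\varepsilon^{-3}\log(1/\varepsilon)^6,
\end{equation*}
and the proposition follows. \qed

\subsection*{The lower bound}

Let $\varepsilon\leq10^{-4}$ and $d\geq\varepsilon^{-2}$, and suppose that $D_N^{*d}(u)\leq\varepsilon$. Call an index $j$ \textit{large} if $u_j\geq1-1/d$. For $0\leq n<N$ let
\begin{equation*}
 A_n=\{0\leq i<d:n+i\textnormal{ is large}\}.
\end{equation*}
For $S\subset\{0,\ldots,d-1\}$ consider the anchored box with sides $[0,1-1/d)$ for $i\in S$ and $[0,1)$ for $i\notin S$. It contains $x_n$ exactly if $A_n\cap S=\emptyset$. Given $g_0,\ldots,g_{d-1}\in[0,1]$, we average over a random set $S$ which contains each $i$ independently with probability $1-g_i$. This gives
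\begin{equation}\label{gen}
 \left|\frac1N\sum_n\prod_{i\in A_n}g_i-\prod_{i=0}^{d-1}\left(1-\frac{1-g_i}d\right)\right|\leq\varepsilon.
\end{equation}

We first show that the set $\mathcal N=\{n<N:|A_n|=2\}$ has at least $N/20$ elements. Let $X$ be binomial with parameters $d$ and $1/d$. For constant $g_i=g$ the second term in (\ref{gen}) is $\E g^X$. The function
\begin{equation*}
 \psi(m)=(1-2^{-m})(1-2^{1-m})(2^{3-m}-1)=16\cdot8^{-m}-26\cdot4^{-m}+11\cdot2^{-m}-1
\end{equation*}
vanishes at $0$, $1$ and $3$, equals $3/8$ at $2$, and lies in $[-1,0]$ for $m\geq4$. Moreover $\PP(X=2)=\frac12(1-1/d)^{d-1}\geq0.18$ and $\PP(X\geq4)\leq1/24$. Applying (\ref{gen}) with $g=1/2,1/4,1/8$ we get
\begin{equation*}
 \frac38\cdot\frac{|\mathcal N|}N\geq\frac1N\sum_n\psi(|A_n|)\geq\frac38\cdot0.18-\frac1{24}-53\varepsilon\geq\frac38\cdot\frac1{20}.
\end{equation*}

For $n\in\mathcal N$ let $h_n\in\{1,\ldots,d-1\}$ be the distance between the two elements of $A_n$. Put $H=\{\pm h_n:n\in\mathcal N\}\subset\Z_d\setminus\{0\}$. We claim that
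\begin{equation}\label{fewgaps}
 |H|\leq6\lceil N/d\rceil.
\end{equation}
This is the only place where the Hankel structure is used. Consider the elements of $\mathcal N$ among $d$ consecutive integers, and let $n'$ be the first and $n''$ the last. The set $[n',n'+d)\cup[n'',n''+d)$ is an interval containing at most four large indices. For each $n\in\mathcal N$ with $n'\leq n\leq n''$, the number $h_n$ is the gap between two consecutive ones. So it takes at most three values, and (\ref{fewgaps}) follows.

For $\xi\in\Z_d$ define
\begin{equation*}
 \Phi(\xi)=\frac1N\sum_n\int_0^1\prod_{i\in A_n}\frac{1+\cos(2\pi(\xi i/d+\theta))}2\,d\theta.
\end{equation*}
Since $\frac12(1+\cos(2\pi t))=\frac12+\frac14e(t)+\frac14e(-t)$, expanding and integrating shows that
\begin{equation*}
 \Phi(\xi)=\sum_{h\in\Z_d}a_h\,e(h\xi/d)\qquad\textnormal{with all }a_h\geq0.
\end{equation*}
Each $n\in\mathcal N$ contributes $(e(h_n\xi/d)+e(-h_n\xi/d))/(16N)$ to this sum. Hence
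\begin{equation}\label{weight}
 \sum_{h\in H}a_h\geq\frac1{160}.
\end{equation}

For $\xi\neq0$ the numbers $g_i=\frac12(1+\cos(2\pi(\xi i/d+\theta)))$ add up to $d/2$. The second term in (\ref{gen}) is then within $1/d$ of $\exp(-1/2)$. Therefore $|\Phi(\xi)-\exp(-1/2)|\leq2\varepsilon$ for $\xi\neq0$. As $0\leq\Phi\leq1$ and $a_0$ is the mean of $\Phi$, we also have $|a_0-\exp(-1/2)|\leq3\varepsilon$. So $\Psi=\Phi-a_0$ satisfies $|\Psi(0)|\leq1$ and $|\Psi(\xi)|\leq5\varepsilon$ for $\xi\neq0$. Put
\begin{equation*}
 k=\left\lfloor\frac{\log d}{2\log(1/\varepsilon)}\right\rfloor\geq1.
\end{equation*}
Then $1/d\leq\varepsilon^{2k}$ and
\begin{equation}\label{moment}
 \frac1d\sum_\xi|\Psi(\xi)|^{2k}\leq\varepsilon^{2k}+(5\varepsilon)^{2k}\leq(6\varepsilon)^{2k}.
\end{equation}

The left-hand side is the sum of the squares of the coefficients of $\Psi^k$, all of which are nonnegative. By (\ref{weight}) the coefficients on the $k$-fold sumset of $H$ add up to at least $160^{-k}$. This sumset has at most $\binom{|H|+k-1}k\leq3^k(1+|H|/k)^k$ elements. The Cauchy--Schwarz inequality and (\ref{moment}) yield
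\begin{equation*}
 1+\frac{|H|}k\geq\frac1{3\cdot36\cdot160^2\,\varepsilon^2}\geq\frac1{2.8\cdot10^6\,\varepsilon^2}.
\end{equation*}
As $\varepsilon\leq10^{-4}$, it follows that $|H|\geq k/(3\cdot10^6\varepsilon^2)\geq33$. Now (\ref{fewgaps}) gives $N\geq d(|H|-6)/6\geq d|H|/8$. Since $k\geq\log d/(4\log(1/\varepsilon))$, we arrive at (\ref{lower}). \qed

\section{Proof of Theorems \ref{T2} and \ref{T3}}

We may assume that $C_0$ is so large that $N_0(d,\varepsilon)\geq d/\varepsilon$. Let $(\varepsilon_l)_{l\geq0}$ be numbers in $(0,1/2]$, and let $d_l$ be the largest integer $d\geq2$ with $N_0(d,\varepsilon_l)\leq2^l$. Fill the indices $2^l\leq j<2^{l+1}$ of $u$ with the first $2^l$ terms of a sequence given by Proposition \ref{P} for $d_l$, $\varepsilon_l$ and $N=2^l$. If there is no such $d$, put $d_l=0$ and fill the block with zeros. Put $u_0=0$.

If $d\leq d_l$, fewer than $d\leq\varepsilon_l2^l$ of the $d$-dimensional rows which start in block $l$ reach beyond it. So any initial segment of these rows has counting error at most $2\varepsilon_l2^l$ in every box. Let $2^k\leq N<2^{k+1}$, $0\leq l_0\leq k$ and $d\leq\min(d_{l_0},\ldots,d_k)$. Estimating the first $2^{l_0}$ rows trivially, we get
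\begin{equation}\label{concat}
 D_N^d(u)\leq\frac1N\left(2^{l_0}+2\sum_{l=l_0}^k\varepsilon_l2^l\right)\leq\frac{2^{l_0}}N+4\max_{l_0\leq l\leq k}\varepsilon_l.
\end{equation}

\textit{Proof of Theorem \ref{T2}.} Take $\varepsilon_l=\varepsilon/8$ for all $l$. Given $d\geq2$, let $l_0$ be minimal with $2^{l_0}\geq N_0(d,\varepsilon/8)$. Then $d\leq d_l$ for all $l\geq l_0$. For $N\geq4N_0(d,\varepsilon/8)/\varepsilon$ both terms on the right of (\ref{concat}) are at most $\varepsilon/2$. \qed

\textit{Proof of Theorem \ref{T3}.} Clearly (a) implies (b).

Assume (b) and suppose that (c) fails. Then for some $\gamma>0$ there are infinitely many $N$ with $s(N)\geq\gamma N/\log N$. Fix $\varepsilon\leq10^{-4}$. For all large $N$ of this kind we have $D_N^{*s(N)}(u)\leq\varepsilon$, $s(N)\geq\varepsilon^{-2}$ and $\log s(N)\geq\frac12\log N$. By (\ref{lower}),
\begin{equation*}
 N\geq10^{-8}\frac{\gamma N}{2\varepsilon^2\log(1/\varepsilon)},
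\end{equation*}
which is false for small $\varepsilon$. Thus (b) implies (c).

Assume (c) and put $S(l)=\max(2,\max_{N\leq2^l}s(N))$, so that $S(l)=o(2^l/l)$. For every fixed integer $t\geq1$ we have $N_0(S(l+t+1),2^{-t})=o(2^l)$ as $l\to\infty$. Hence there are positive integers $t_l\to\infty$ such that
\begin{equation*}
 N_0(S(l+t_l+1),2^{-t_l})\leq2^l
\end{equation*}
for all large $l$. Construct $u$ with $\varepsilon_l=2^{-t_l}$. Fix $t$ and let $2^k\leq N<2^{k+1}$ with $k$ large. For $k-t\leq l\leq k$ we have $t_l\geq t$, and therefore $s(N)\leq S(l+t_l+1)\leq d_l$. Now (\ref{concat}) with $l_0=k-t$ gives $D_N^{s(N)}(u)\leq5\cdot2^{-t}$. Since $t$ was arbitrary, (a) follows. \qed

\begin{thebibliography}{99}
\bibitem{A13} Aistleitner, C.: On the inverse of the discrepancy for infinite dimensional infinite sequences, J. Complexity 29, 182--194 (2013)
\bibitem{AW13} Aistleitner, C., Weimar, M.: Probabilistic star discrepancy bounds for double infinite random matrices, Monte Carlo and Quasi-Monte Carlo Methods 2012, Springer (2013)
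\bibitem{AR94} Alon, N., Roichman, Y.: Random Cayley graphs and expanders, Random Structures Algorithms 5, 271--284 (1994)
\bibitem{CDO11} Chen, S., Dick, J., Owen, A.B.: Consistency of Markov chain quasi-Monte Carlo on continuous state spaces, Ann. Statist. 39, 673--701 (2011)
\bibitem{D45} Daniels, H.E.: The statistical theory of the strength of bundles of threads I, Proc. Roy. Soc. London Ser. A 183, 405--435 (1945)
\bibitem{D07} Dick, J.: A note on the existence of sequences with small star discrepancy, J. Complexity 23, 649--652 (2007)
\bibitem{D26} Dick, J.: Optimal polynomial tractability exponents for the inverse star discrepancy, arXiv:2607.23571 (2026)
\bibitem{DGM21} Dick, J., Goda, T., Murata, H.: Toeplitz Monte Carlo, Stat. Comput. 31 (2021)
\bibitem{DW95} Drmota, M., Winkler, R.: $s(N)$-uniform distribution modulo 1, J. Number Theory 50, 213--225 (1995)
\bibitem{FGW23} Fiedler, J., Gnewuch, M., Wei\ss, C.: New bounds for the extreme and the star discrepancy of double-infinite matrices, arXiv:2305.04686 (2023)
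\bibitem{GMRTV12} Gopalan, P., Meka, R., Reingold, O., Trevisan, L., Vadhan, S.: Better pseudorandom generators from milder pseudorandom restrictions, Proc. 53rd IEEE Symposium on Foundations of Computer Science, 120--129 (2012)
\bibitem{HNWW01} Heinrich, S., Novak, E., Wasilkowski, G.W., Wo\'zniakowski, H.: The inverse of the star-discrepancy depends linearly on the dimension, Acta Arith. 96, 279--302 (2001)
\bibitem{H04} Hinrichs, A.: Covering numbers, Vapnik-\v Cervonenkis classes and bounds for the star-discrepancy, J. Complexity 20, 477--483 (2004)
\bibitem{H63} Hoeffding, W.: Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58, 13--30 (1963)
\bibitem{L99} Levin, M.B.: Discrepancy estimates of completely uniformly distributed and pseudorandom number sequences, Internat. Math. Res. Notices, no. 22, 1231--1251 (1999)
\bibitem{L14} L\"obbe, T.: Star discrepancy bounds of double infinite matrices induced by lacunary systems, arXiv:1408.2216 (2014)
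\bibitem{N92} Niederreiter, H.: Random Number Generation and Quasi-Monte Carlo Methods, SIAM, Philadelphia, PA (1992)
\bibitem{S26} Suzuki, K.: Bounded independence for the inverse star discrepancy, arXiv:2608.15865 (2026)
\bibitem{V18} Vershynin, R.: High-Dimensional Probability, Cambridge University Press, Cambridge (2018)
\end{thebibliography}

\end{document}
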